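\documentclass[article,onecolumn]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\tA}{\widetilde{A}}
\newcommand{\tB}{\widetilde{B}}
\newcommand{\Cf}{C_{\text{fully}}^{(\ell)}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\cp}{cp}
\DeclareMathOperator*{\avg}{avg}

\begin{document}

\title{On the Capacity of Fully Secure Distributed Matrix Multiplication with Few Colluding Servers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A user wants the product of two private matrices $A\in\F_q^{m\times n}$ and $B\in\F_q^{n\times p}$ from $N$ servers, any $\ell$ of which may collude. Chang and Tandon defined the capacity of this problem as the best ratio of desired information to download, gave a lower bound, and asked for a converse. For square matrices and small $\ell/N$, later work places the capacity between $1-2\ell/N$ and $1-\ell/N$. We study a single product of independent uniform matrices that are encoded independently, with perfect security, zero error and $q\to\infty$. Schemes may be nonlinear, and upload is not charged. We obtain two results. $(a)$ For all dimensions with $n\geq2$, we determine the capacity exactly once $N/\ell$ passes an explicit threshold that depends on the dimensions. For $n\times n$ matrices and $N\geq(4n+8)\ell$, it equals
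\[
\Big(1-\frac{2\ell}{N}\Big)\Big/\Big(1-\frac{\ell}{n^2(N-\ell)}\Big),
\]
so neither earlier bound is tight. $(b)$ For $n\times n$ matrices of any size and all $N>2\ell$, the capacity is $1-(2-n^{-2})\ell/N+O(\ell^2/N^2)$, where the implied constant is absolute. The converses rest on mixing of products in linear groups.
\end{abstract}

\section{Introduction}

Secret sharing lets a group of untrusted servers compute on data that no small coalition of them can read. The answers of the servers then contain masking noise, so the user must download more than the result itself. Matrix multiplication is a basic case in which to ask how large this overhead has to be.

In cryptography, the standard method is to multiply polynomial shares locally, which doubles the degree of the noise \cite{BGW}. Fosli, Ishai, Kolobov and Wootters \cite{FIKW} showed that, with $N$ servers and $\ell$ colluders, the best download rate of \emph{linear} homomorphic secret sharing for quadratic functions is $1-2\ell/N$. They also showed that nonlinear schemes can exceed the linear limit. A capacity converse therefore cannot assume linearity.

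The information-theoretic problem was posed by Chang and Tandon \cite{CT}. They found the capacity $1-\ell/N$ when only one matrix is private. For two private matrices they gave the lower bound $\lceil\sqrt N-\ell\rceil^2/(\lceil\sqrt N-\ell\rceil+\ell)^2$ and left the converse open. Kakar, Ebadifar and Sezgin \cite{KES} reached the rate $1-2\ell/N$ by cross subspace alignment \cite{JSJ} and stated a matching converse. Jia and Jafar \cite{JJ} showed that this converse fails in general. In a model that also allows batches of products, they proved that the capacity is $1-\ell/N$ when the inner dimension $n$ is $1$, and they found its limit for very unbalanced dimensions. For $n<2\min(m,p)$, which includes square matrices, their upper bound is still $1-\ell/N$. A separate line of work minimizes the number of servers used by polynomial and linear codes \cite{GASP,BDT,FT}, and does not bound the download of general schemes.

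\textit{Main Contributions:} We consider one product, as in \cite{CT}, with uniform inputs, independent encoders and $q\to\infty$, as in \cite{JJ}. The converses apply to all schemes in this model, with no restriction on upload or computation. They are not claimed for batches.
\begin{itemize}
\item We determine the capacity for all $m,p$ and $n\geq2$ whenever $N/\ell$ passes an explicit threshold, which is at most $4n+8$ for square matrices. For $n\leq\min(m,p)$, the column space, row space and determinant of the product can be retrieved at rate $1-\ell/N$. Above the threshold, it is optimal to do this and to retrieve the remainder at rate $1-2\ell/N$. The scheme exceeds $1-2\ell/N$ for all $N>2\ell$ and $n\leq\min(m,p)$. Whether $1-2\ell/N$ is achievable at all for $n<\min(m,p)$ was left open in \cite[Remark 4]{JJ}.
\item For square matrices we prove a second converse, which remains effective when $N$ is fixed and the matrices are arbitrarily large. For $N>2\ell$, it reduces the gap between the bounds on capacity from $\ell/N$ to $O(\ell^2/N^2)$, uniformly in $n$.
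\end{itemize}

Section \ref{Sec:Model} gives the model. Section \ref{Sec:Exact} contains the exact capacity, with its scheme and converse. Section \ref{Sec:Square} treats square matrices of arbitrary size, and Section \ref{Sec:Conc} lists what remains open.

\section{System Model and Problem Formulation}\label{Sec:Model}

Let $1\leq\ell<N$. The matrices $A\in\F_q^{m\times n}$ and $B\in\F_q^{n\times p}$ are independent and uniform. Server $i$ receives finite-valued shares $\tA_i$ and $\tB_i$, produced by randomized encoders of $A$ and of $B$. It returns an arbitrary function $Z_i$ of $(\tA_i,\tB_i)$. A set in a subscript denotes the corresponding tuple, and $\tA,\tB,Z$ denote the full tuples.

As in the scheme of \cite{CT} and the definition in \cite{JJ}, the two encoders use independent keys:
\begin{align}
I(A,\tA;B,\tB)=0.\label{Indep}
\end{align}
Without this condition, the keys could carry a precomputed product \cite{Beaver}. The decodability and security constraints are
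\begin{align}
H(AB\mid Z)&=0,\label{Dec}\\
I(A,B;\tA_{\cI},\tB_{\cI})&=0\quad\text{for all }\cI\subseteq[1:N],\ |\cI|=\ell.\label{Sec}
\end{align}
The rate of a scheme and the capacity are
\begin{align}
R=\frac{H(AB)}{\sum_{i=1}^N H(Z_i)},\qquad \Cf=\limsup_{q\to\infty}\ \sup_{\text{schemes over }\F_q}R.
\end{align}
Our scheme exists for every $q$, so all results also hold with $\liminf$.

Logarithms are to base $q$. In the proofs of the theorems, $O(\cdot)$, $\Omega(\cdot)$, $\Theta(\cdot)$ and $o(1)$ refer to $q\to\infty$ with $N,\ell,m,n,p$ fixed, and are uniform over schemes. The letters $\cI,\cJ$ always denote disjoint sets of $\ell$ servers each.

We fix a nontrivial additive character $\psi$ of $\F_q$. Sums over $\pi$ run over the inequivalent irreducible unitary representations of the group in question, with dimensions $d_\pi$ and characters $\chi_\pi$. The Frobenius norm is $\|\cdot\|$. For real functions on a finite group $G$ we put $\hat f(\pi)=\sum_xf(x)\pi(x)$. Convolution then becomes multiplication, and
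\begin{align}
\sum_xf(x)g(x)=\frac1{|G|}\sum_\pi d_\pi\tr\big(\hat f(\pi)\hat g(\pi)^*\big).\label{Planch}
\end{align}

\section{Fully Secure Matrix Multiplication with Many Servers}\label{Sec:Exact}

We call the dimensions \emph{short} if $n\leq\min(m,p)$, and \emph{long} otherwise. Square matrices are short. Define
\begin{align}
(a,b,\theta)=\begin{cases}
\big(n(m+p-2n)+1,\ n^2-1,\ n-1\big)&\text{in the short case},\\
\big(0,\ mp,\ n-\min(m,p)\big)&\text{in the long case}.
\end{cases}
\end{align}
In both cases $H(AB)=a+b+o(1)$ \cite[Lemma 2]{JJ}.

\begin{theorem}\label{Thm1}
For the $(N,\ell)$ fully secure matrix multiplication problem with $N>2\ell$,
\begin{align}
\Cf\geq\frac{a+b}{D_0},\qquad\text{where}\quad D_0=\frac{N}{N-\ell}\,a+\frac{N}{N-2\ell}\,b.
\end{align}
Equality holds whenever
\begin{align}
(N-2\ell)\,\theta\geq2\ell(a+2b).\label{Threshold}
\end{align}
In particular, if $m=n=p\geq2$ and $N\geq(4n+8)\ell$, then
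\begin{align}
\Cf=\Big(1-\frac{2\ell}{N}\Big)\Big/\Big(1-\frac{\ell}{n^2(N-\ell)}\Big).\label{SquareCap}
\end{align}
\end{theorem}

The last statement follows from the others because $(4n+6)(n-1)\geq2(2n^2-1)$ for $n\geq2$. The smallest square case shows where the two terms of $D_0$ come from.

\begin{example}
$(N=16,\ell=1)$ Let $A$ and $B$ be $2\times2$. Apart from zero values, which cost only a bounded number of bits, $\det(AB)=\det A\det B$ is a sum in the cyclic group $\F_q^*$. Adding shares does not increase the degree of the noise, so this symbol costs $16/15$. Three further symbols identify $AB$ among the matrices with that determinant, and each costs $16/14$. The rate is
\[
\frac{4}{16/15+3\cdot16/14}=\frac{105}{118}.
\]
By Theorem \ref{Thm1} this is the capacity. The lower bound of \cite{CT} is $9/16$, and the bounds of \cite{KES,JJ} are $7/8$ and $15/16$.
\end{example}

\noindent\textit{Proof of Theorem \ref{Thm1}}

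We first define the part $\Delta$ of the product that is cheap to retrieve.

In the short case, fix a basis matrix $E_U\in\F_q^{m\times n}$ for every $n$-dimensional space $U$ of columns, and a basis matrix $E'_V\in\F_q^{n\times p}$ for every $n$-dimensional space $V$ of rows. Assign to each $A$ one such $U$ containing its columns, and to each $B$ one such $V$ containing its rows. Then
\begin{align}
A=E_UA_0,\qquad B=B_0E'_V,\qquad AB=E_UA_0B_0E'_V,
\end{align}
with $A_0,B_0\in\F_q^{n\times n}$. Put $\Delta_A=(U,\det A_0)$ and $\Delta_B=(V,\det B_0)$. Call $(\Delta_A,\Delta_B)$ \emph{regular} if both determinants are nonzero, which is equivalent to $\rk AB=n$. Put $\Delta=(U,V,\det A_0B_0)$ in the regular case, and let $\Delta$ be a fixed extra symbol otherwise.

In the long case we may assume, by transposition, that $p=\min(m,p)<n$. Let $\Delta$ and $\Delta_A$ be constant, let $\Delta_B=\rk B$, and call the pair regular if $\rk B=p$.

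In both cases the pair is regular with probability $1-O(1/q)$. Moreover, $\Delta$ is a function of $AB$, and it is also a function of $(\Delta_A,\Delta_B)$.

\subsection{Achievable Scheme}

We combine two known protocols. The first is the ramp sharing used in \cite{CT}. The second is the rate $1-2\ell/N$ construction for quadratic functions \cite{JSJ,JJ,FIKW}, applied to a function table. Given positive integers $M$ and $t\leq N$, let $\beta=\lceil M^{1/t}\rceil$ and choose a prime $P$ with $2\beta+2N<P\leq4\beta+4N$. One element of $\F_P$ from each server costs at most
\begin{align}
N\log P\leq\frac Nt\log M+o(1).\label{Cost}
\end{align}
Fix distinct nonzero elements $x_1,\dots,x_N,y_1,\dots,y_t$ of $\F_P$.

\emph{Sums.} To retrieve $u(A)+v(B)$ modulo $M$, take $t=N-\ell$. Let $u_1,\dots,u_t$ be the digits of $u(A)$ in base $\beta$. Server $i$ receives
\[
\sum_{j=1}^tu_jx_i^{j-1}+\sum_{k=1}^\ell K_kx_i^{t+k-1},
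\]
where the keys $K_k$ are independent and uniform. It also receives an analogous share of $v(B)$, and it returns the sum of the two. Interpolation gives every $u_j+v_j$. These are smaller than $P$, so the user recovers $u(A)+v(B)$.

\emph{Arbitrary functions.} To retrieve a function with at most $M$ values, take $t=N-2\ell$ and write the value as $(F_1(A,B),\dots,F_t(A,B))\in\F_P^t$. Let $e(A)$ be the indicator vector of $A$, indexed by all $A'\in\F_q^{m\times n}$, and let $v_j(B)=(F_j(A',B))_{A'}$. With independent uniform key vectors, put
\[
f_j(x)=e(A)+\sum_{k=1}^\ell K_{jk}(x-y_j)^k,\qquad g_j(x)=v_j(B)+\sum_{k=1}^\ell K'_{jk}(x-y_j)^k.
\]
Let $L_1,\dots,L_t$ be the Lagrange basis for $y_1,\dots,y_t$. Server $i$ receives all $f_j(x_i)$ and $g_j(x_i)$, and returns the value at $x_i$ of $\sum_jL_j(x)\langle f_j(x),g_j(x)\rangle$. This polynomial has degree at most $t-1+2\ell=N-1$, and its value at $y_j$ is $F_j(A,B)$.

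In both protocols the keys enter the shares of any $\ell$ servers through a scaled Vandermonde matrix, which is invertible. Those shares are thus uniform for every input. Hence parallel runs with fresh keys satisfy (\ref{Indep}) and (\ref{Sec}).

In the long case we apply the second protocol to $AB$, with $M=q^{b}$.

In the short case we use the first protocol, with one summand equal to zero, to retrieve $U$, $V$, and two bits that tell whether $\det A_0$ and $\det B_0$ vanish. We also use it to add the discrete logarithms of the two determinants modulo $q-1$, with a zero determinant replaced by $1$. This treatment of a scalar product is due to \cite{JJ}. There are $O(q^{n(m-n)})$ choices of $U$ and $O(q^{n(p-n)})$ choices of $V$, so by (\ref{Cost}) these runs cost at most $Na/(N-\ell)+o(1)$. They reveal $U$, $V$ and $\det A_0B_0$.

Each value of the determinant, including zero, is taken by $O(q^{n^2-1})$ matrices. Number the matrices with each given determinant, and retrieve the number of $A_0B_0$ by the second protocol. This costs at most $Nb/(N-2\ell)+o(1)$ and determines $AB$.

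In both cases the download is at most $D_0+o(1)$, which proves the lower bound. The function tables make the upload very large, but upload does not enter the rate.

\subsection{Converse}\label{Sec:Conv}

The main step shows that $2\ell$ short answers reveal almost nothing about $AB$ beyond $\Delta$, although security is imposed only on $\ell$ servers. An answer of small entropy may still be long on some outcomes. For this reason we work with self-information, as in the information-spectrum method \cite{Han}.

Fix any sequence of schemes with $q\to\infty$. Let $h(X\mid Y)=-\log\Pr(X\mid Y)$, evaluated at the realized values, and put
\[
\Lambda=\sum_{i=1}^Nh(Z_i).
\]
The download is $\E\Lambda$. For real random variables $S,T$, we write $S\lesssim T$ \emph{on an event} $\mathcal E$ if $\Pr(\mathcal E,\ S>T+\delta)\to0$ for every $\delta>0$. If no event is named, $\mathcal E$ is the whole space. Finitely many such relations can be added and chained. By Markov's inequality,
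\begin{align}
\E\big[q^{S-T}1_{\mathcal E}\big]=O(1)\quad\Longrightarrow\quad S\lesssim T\text{ on }\mathcal E.\label{Markov}
\end{align}
Since $\Lambda\geq0$, a relation $\Lambda\gtrsim D$ with $D$ constant implies $\E\Lambda\geq D-o(1)$.

The chain rule holds exactly for $h$, and $h(X\mid Y)\geq h(X'\mid Y)$ if $X'$ is a function of $(X,Y)$. Since $\E[\Pr(X\mid Y)/\Pr(X\mid Y,Y')]\leq1$, (\ref{Markov}) gives
\begin{align}
h(X\mid Y,Y')\lesssim h(X\mid Y).\label{Cond}
\end{align}
Fix $\cI$. By (\ref{Cond}), $h(Z_{\cJ}\mid Y)\gtrsim\sum_{j\in\cJ}h(Z_j\mid Z_{[1:j-1]\setminus\cI},Y)$. Averaging over $\cJ\subseteq\cI^c$ gives a form of Han's inequality,
\begin{align}
\avg_{\cJ}h(Z_{\cJ}\mid Y)\gtrsim\frac{\ell}{N-\ell}\,h(Z_{\cI^c}\mid Y).\label{HanIneq}
\end{align}
Finally, (\ref{Cond}), (\ref{Dec}) and (\ref{Sec}) give the pointwise form of the first step in the one-sided converse of \cite{CT}:
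\begin{align}
\Lambda\gtrsim h(Z)\geq h(AB,Z_{\cI})=h(AB)+h(Z_{\cI}).\label{OneSided}
\end{align}

We also have
\begin{align}
h(\Delta)\gtrsim a,\qquad h(AB)\gtrsim a+b.\label{Sizes}
\end{align}
In the short case, this holds because, given regularity, $\Delta$ and $AB$ are uniform on sets of sizes $\Theta(q^a)$ and $\Theta(q^{a+b})$. In the long case, $h(AB)\gtrsim h(AB\mid B)$, and the latter equals $mp$ when $\rk B=p$.

Write $\cp(X)=\sum_x\Pr(X=x)^2$. The short case of the next lemma is the mixing inequality of Gowers \cite{Gowers} and Babai, Nikolov and Pyber \cite{BNP}. The long case is a two-source extractor estimate in the style of Chor and Goldreich \cite{CG}.

\begin{lemma}\label{Mix}
Let $n\geq2$ and fix a regular value of $(\Delta_A,\Delta_B)$. Let $A^\circ,B^\circ$ be independent. Suppose that their distributions are at most $q^{s}$ and $q^{t}$ times the uniform distributions on the matrices with these values of $\Delta_A$ and $\Delta_B$, respectively. Then
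\[
\cp(A^\circ B^\circ)=O\big(q^{-b}(1+q^{s+t-\theta})\big).
\]
\end{lemma}

\begin{proof}
\emph{Short case.} Let $\Gamma=\mathrm{SL}_n(\F_q)$, so that $|\Gamma|=\Theta(q^b)$. Every nontrivial irreducible representation of $\Gamma$ has dimension at least $d=(q^{n-1}-1)/2$. To see this, consider the abelian subgroup of matrices $\left(\begin{smallmatrix}I&v\\0&1\end{smallmatrix}\right)$. Its conjugates generate $\Gamma$, so the representation contains a nontrivial character of this subgroup. It then contains the whole orbit of that character under conjugation by the matrices $\mathrm{diag}(g,\det g^{-1})$, and this orbit has at least $d$ elements.

Write $A^\circ_0=gX$ and $B^\circ_0=Yg'$, with $g,g'$ fixed and $X,Y\in\Gamma$. Let $\mu,\nu$ be the distributions of $X,Y$. By (\ref{Planch}),
\begin{align*}
|\Gamma|\cp(XY)&=\sum_\pi d_\pi\|\hat\mu(\pi)\hat\nu(\pi)\|^2
\leq1+\frac1d\Big(\sum_\pi d_\pi\|\hat\mu(\pi)\|^2\Big)\Big(\sum_\pi d_\pi\|\hat\nu(\pi)\|^2\Big)\\
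&=1+\frac{|\Gamma|^2\cp(X)\cp(Y)}{d}\leq1+\frac{q^{s+t}}d.
\end{align*}
The claim follows because $\cp(A^\circ B^\circ)=\cp(XY)$.

\emph{Long case.} For $M\in\F_q^{m\times n}$ let $w(M)=|\E\,\psi(\tr M^TA^\circ)|^2$. By Parseval's identity, $\sum_Mw(M)=q^{mn}\cp(A^\circ)\leq q^s$. For a fixed $B'$ of rank $p$, the same identity shows that $q^{mp}\cp(A^\circ B')$ is the sum of $w(M)$ over those $M$ whose rows lie in the column space of $B'$. A given $M\neq0$ has this property for $B'=B^\circ$ with probability at most $q^t(q^p-1)/(q^n-1)\leq q^{t-\theta}$. Since $\cp$ is convex in the distribution, $q^{mp}\cp(A^\circ B^\circ)\leq1+q^{s+t-\theta}$.
\end{proof}

To apply Lemma \ref{Mix}, we condition on shares of $A$ from one coalition and shares of $B$ from another. Let
\begin{align}
W=(\tA_{\cI},\tB_{\cJ}).\label{DefW}
\end{align}
Constraints (\ref{Indep}) and (\ref{Sec}) imply the following.
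\begin{quote}
$(\ast)$ Given $W$, the pairs $(A,Z_{\cJ})$ and $(B,Z_{\cI})$ are independent, and $A$ and $B$ are uniform.
\end{quote}
Indeed, $(A,\tA)$ and $(B,\tB)$ remain independent given $W$. Once $W$ is fixed, $Z_{\cJ}$ depends only on $\tA$, and $Z_{\cI}$ depends only on $\tB$. Uniformity holds because $W$ contains only $\ell$ shares of each matrix.

\begin{lemma}\label{Hide}
Let $n\geq2$. On the event $h(Z_{\cI})+h(Z_{\cJ})\leq\theta$, we have $h(AB\mid\Delta,Z_{\cI},Z_{\cJ})\gtrsim b$.
\end{lemma}

\begin{proof}
Let $W^+=(W,\Delta_A,\Delta_B)$ and $Y=(W^+,Z_{\cI},Z_{\cJ})$. By $(\ast)$, the matrices $A$ and $B$ are independent given $Y$, and
\[
\Pr(A=x\mid Y)=\Pr(A=x\mid W^+,Z_{\cJ})\leq q^{s}\Pr(A=x\mid\Delta_A),\qquad s=h(Z_{\cJ}\mid W^+).
\]
The same holds for $B$ with $t=h(Z_{\cI}\mid W^+)$. By (\ref{Cond}), $s+t\lesssim\theta$ on the stated event. Let $c(Y)$ be the collision probability of $AB$ given $Y$. Since regularity has probability $1-o(1)$, Lemma \ref{Mix} gives $-\log c(Y)\gtrsim b$ on that event.

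We have $\E[\Pr(AB\mid Y)/c(Y)]=1$, so (\ref{Markov}) gives $h(AB\mid Y)\gtrsim-\log c(Y)$. As $Y$ determines $(\Delta,Z_{\cI},Z_{\cJ})$, the lemma follows from (\ref{Cond}).
\end{proof}

Now assume (\ref{Threshold}), which forces $n\geq2$. We show that $\Lambda\gtrsim D_0$ on each of two complementary events.

On the event that $h(Z_{\cI})>\theta/2$ for some $\cI$, relations (\ref{OneSided}), (\ref{Sizes}) and (\ref{Threshold}) give
\[
\Lambda\gtrsim a+b+\frac\theta2\geq a+b+\frac{\ell(a+2b)}{N-2\ell}\geq D_0.
\]

On the event that $h(Z_{\cI})\leq\theta/2$ for all $\cI$, we have for each $\cI$
\begin{align*}
b&\overset{(i)}{\lesssim}\avg_{\cJ}h(AB\mid\Delta,Z_{\cI},Z_{\cJ})\\
&\overset{(ii)}{\leq}h(Z_{\cI^c}\mid\Delta,Z_{\cI})-\avg_{\cJ}h(Z_{\cJ}\mid\Delta,Z_{\cI})\\
&\overset{(iii)}{\lesssim}\frac{N-2\ell}{N-\ell}\,h(Z_{\cI^c}\mid\Delta,Z_{\cI}).
\end{align*}
Here $(i)$ is Lemma \ref{Hide}, $(ii)$ uses (\ref{Dec}) and the chain rule, and $(iii)$ is (\ref{HanIneq}). Since $\Delta$ is a function of $Z$ and is independent of $Z_{\cI}$,
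\[
\sum_{i\notin\cI}h(Z_i)\gtrsim h(Z_{\cI^c}\mid Z_{\cI})=h(\Delta)+h(Z_{\cI^c}\mid\Delta,Z_{\cI})\gtrsim a+\frac{N-\ell}{N-2\ell}\,b.
\]
The average of the left side over $\cI$ is $(N-\ell)\Lambda/N$, so again $\Lambda\gtrsim D_0$.

Thus every sequence of schemes has download at least $D_0-o(1)$, and Theorem \ref{Thm1} is proved.\hfill$\square$

\section{Fully Secure Multiplication of Square Matrices of Any Size}\label{Sec:Square}

For square matrices, condition (\ref{Threshold}) requires $N/\ell$ to grow with $n$. The next converse has no such requirement. Write
\[
\rho=\frac\ell N,\qquad\tau=\frac{\ell}{N-\ell}.
\]
In this notation the one-sided bound of \cite{CT} is $1/\Cf\geq1+\tau$.

\begin{theorem}\label{Thm2}
Let $m=n=p\geq2$. If $N\geq12\ell$, then
\begin{align}
\frac1{\Cf}\geq1+2\tau-9\tau^2-\frac2{n^2}.\label{BoundA}
\end{align}
For every $N\geq2\ell$,
\begin{align}
\frac1{\Cf}\geq\frac{1+2\tau-1/(2n)}{1+\rho/2}.\label{BoundB}
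\end{align}
\end{theorem}

Since $(1+\tau)(1+\rho/2)=1+3\tau/2$, the bound (\ref{BoundB}) improves on the one-sided bound as soon as $n>1/\tau$. The bound (\ref{BoundA}), together with Theorem \ref{Thm1}, identifies the first-order cost of collusion for all matrix sizes at once.

\begin{corollary}\label{Cor}
There is an absolute constant $c$ such that, for all $m=n=p\geq1$ and $N>2\ell$,
\[
\Big|\Cf-1+\Big(2-\frac1{n^2}\Big)\frac\ell N\Big|\leq c\,\frac{\ell^2}{N^2}.
\]
\end{corollary}

\begin{proof}
In this proof the implied constants are absolute. For $n=1$ the capacity is $1-\rho$ \cite{JJ}, and for $\rho>1/12$ the claim is trivial. Otherwise, Theorem \ref{Thm1} gives $1/\Cf\leq D_0/n^2=1+(2-n^{-2})\rho+O(\rho^2)$, with $1/\Cf=D_0/n^2$ if $N\geq(4n+8)\ell$. If instead $N<(4n+8)\ell\leq8n\ell$, then $1/n<8\rho$, and (\ref{BoundA}) gives $1/\Cf\geq1+2\rho-O(\rho^2)$. Taking reciprocals finishes the proof.
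\end{proof}

\begin{example}
$(N=100,\ell=1)$ For square matrices, the lower bound of \cite{CT} is $0.81$, and the bounds of \cite{KES,JJ} are $0.98$ and $0.99$. Theorem \ref{Thm1} gives the exact capacity for $2\leq n\leq23$. For every $n\geq200$, the two theorems give $0.98<\Cf<0.9812$.
\end{example}

\noindent\textit{Proof of Theorem \ref{Thm2}}

Let $G=\mathrm{GL}_n(\F_q)$. We condition throughout on $A,B\in G$. This preserves (\ref{Indep})--(\ref{Sec}), and by (\ref{Sec}) it does not change any $H(Z_i)$. Relations (\ref{Markov})--(\ref{OneSided}) and $(\ast)$ still hold, with $A$ and $B$ now uniform on $G$. Also $h(AB)=\log|G|=n^2-o(1)$.

The answers are now too long for Lemma \ref{Mix}, so we compare two conditionings. Given $W=(\tA_{\cI},\tB_{\cJ})$, the answer $Z_{\cJ}$ describes the left factor and $Z_{\cI}$ the right factor. Given
\[
W'=(\tA_{\cJ},\tB_{\cI}),
\]
these roles are exchanged. Both descriptions must produce the same distribution of $(Z_{\cI},Z_{\cJ},AB)$, and we show that this forces the distribution to be spread out. The comparison leads to an interleaved product of the kind studied by Gowers and Viola \cite{GV}.

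\subsection{Fourier Weight of a Short Description}

We use one published result. Let $\zeta(g)=q^{\dim\ker(g-I)}$ be the permutation character of $G$ on $\F_q^n$. The \emph{level} of $\pi$ is the least $j\geq0$ such that $\chi_\pi$ is a constituent of $\lambda\zeta^j$ for some linear character $\lambda$ of $G$. Guralnick, Larsen and Tiep \cite[Theorem 1.2]{GLT} proved that, for $n\geq2$ and $\pi$ of level $j$,
\begin{align}
d_\pi\geq q^{j(n-j)},\qquad\text{and}\qquad d_\pi\geq q^{n^2/4-2}\ \text{ if }j\geq n/2.\label{GLT}
\end{align}

The second part of the following lemma is related to the level inequalities of \cite{EKL,EvKL}. The form needed here has a short proof by moments. Put
\[
Q_1(\eta)=\frac{n+\eta}2,\qquad Q_2(\eta)=2+\frac{4\eta^2}{n^2}.
\]

\begin{lemma}\label{Weight}
Let $X$ be uniform on $G$, let $Y$ be jointly distributed with $X$, and let $\mathcal Y$ be a set of at most $q^\eta$ values of $Y$, where $\eta\geq0$. Define
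\[
t_\pi=\sum_{y\in\mathcal Y}\Pr(y)\,\big\|\E[\pi(X)\mid Y=y]\big\|^2.
\]
Then $\sum_\pi t_\pi=O(q^{Q_1(\eta)})$. If $\eta\leq3n^2/16$, then also $\sum_\pi t_\pi=O(q^{Q_2(\eta)})$.
\end{lemma}

\begin{proof}
Let $\E'$ denote integration over pairs $(X,X')$ against the measure $\sum_{y\in\mathcal Y}\Pr(y)\Pr(x\mid y)\Pr(x'\mid y)$, whose total mass is at most $1$. Then $t_\pi=\E'\chi_\pi(X^{-1}X')$. Since $\Pr(x,y)\leq1/|G|$,
\begin{align}
\sum_\pi d_\pi t_\pi=|G|\,\E'1_{X=X'}=|G|\sum_{y\in\mathcal Y}\sum_x\Pr(x,y)\Pr(x\mid y)\leq q^\eta.\label{Total}
\end{align}
We have $0\leq t_\pi\leq d_\pi$, so $\sum_\pi t_\pi^2\leq q^\eta$. By the rational canonical form, $G$ has $O(q^n)$ conjugacy classes, and hence $O(q^n)$ irreducible representations. The Cauchy--Schwarz inequality gives the first bound.

For the second bound we estimate the moments of $\sigma=\dim\ker(X-X')$. For $M\in\F_q^{n\times n}$ let
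\[
w(M)=\E'\psi\big(\tr M^T(X-X')\big)=\sum_{y\in\mathcal Y}\Pr(y)\big|\E[\psi(\tr M^TX)\mid Y=y]\big|^2\geq0.
\]
By (\ref{Total}), $\sum_Mw(M)=q^{n^2}\E'1_{X=X'}=O(q^\eta)$. Define
\[
\xi_j=q^{-jn}\sum_{\rk M=j}w(M),\qquad\xi=\max_{0\leq j\leq n}\xi_j.
\]
The quantity $q^{k\sigma}$ counts the matrices $V\in\F_q^{n\times k}$ with $(X-X')V=0$. Expanding this condition in additive characters gives
\begin{align}
\E'q^{k\sigma}=\sum_Mw(M)\sum_{V}q^{-n\rk V},\label{Moment}
\end{align}
where the inner sum runs over those $V$ whose column space contains the rows of $M$.

If $\rk M=j$ and $j\leq r\leq\min(k,n)$, there are $O(q^{(r-j)(n-r)+rk})$ such $V$ of rank $r$. Moreover,
\[
(r-j)(n-r)+rk-nr=-jn-r(r-j)+rk\leq-jn+k^2.
\]
When $k=j$ there are exactly $|\mathrm{GL}_j(\F_q)|$ such $V$. Therefore, for $0\leq k\leq2n$ and $0\leq j\leq n$,
\begin{align}
\E'q^{k\sigma}=O(\xi q^{k^2}),\qquad \E'q^{j\sigma}=\Omega(\xi_jq^{j^2}).\label{TwoSided}
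\end{align}

Choose $j$ with $\xi_j=\xi$. If $j>\eta/n$, then $\xi=O(q^{\eta-jn})=O(1)$. Otherwise, we insert (\ref{TwoSided}) into $(\E'q^{j\sigma})^2\leq\E'q^{2j\sigma}$ and obtain $\xi^2q^{2j^2}=O(\xi q^{4j^2})$. In either case,
\begin{align}
\xi=O\big(q^{2\eta^2/n^2}\big).\label{Xi}
\end{align}

Take $k=\lfloor4\eta/(3n)\rfloor$. Since $\zeta$ contains the trivial character, every $\chi_\pi$ of level at most $k$ is a constituent of some $\lambda\zeta^k$. For large $q$ there are $q-1$ linear characters $\lambda$. All $t_\pi$ are nonnegative and $\zeta(X^{-1}X')=q^\sigma$, so (\ref{TwoSided}) and (\ref{Xi}) give
\[
\sum_{\text{level}(\pi)\leq k}t_\pi\leq\sum_\lambda\E'(\lambda\zeta^k)(X^{-1}X')\leq q\,\E'q^{k\sigma}=O\big(q^{1+(2+16/9)\eta^2/n^2}\big).
\]

Now let $\pi$ have level $j>k$. If $j\leq n/4$, then $j(n-j)\geq3jn/4>\eta$. If $n/4\leq j\leq n/2$, then $j(n-j)\geq3n^2/16\geq\eta$. If $j\geq n/2$, the second bound in (\ref{GLT}) applies. In every case $d_\pi\geq q^{\eta-2}$. By (\ref{Total}), these representations contribute at most $q^2$ in total. Adding the two contributions proves the second bound.
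\end{proof}

\subsection{Comparing the Two Conditionings}

\begin{lemma}\label{Key}
Let either $Q=Q_1$ and $\eta_0=3n^2$, or $Q=Q_2$ and $\eta_0=3n^2/16$. Put
\[
L=\tfrac12\big(h(Z_{\cI}\mid W)+h(Z_{\cJ}\mid W)\big),\qquad L'=\tfrac12\big(h(Z_{\cI}\mid W')+h(Z_{\cJ}\mid W')\big).
\]
On the event that $h(Z_{\cI})\leq\eta_0$ and $h(Z_{\cJ})\leq\eta_0$,
\[
h(Z_{\cI},Z_{\cJ},AB)\gtrsim n^2+L+L'-\tfrac12\big(Q(h(Z_{\cI}))+Q(h(Z_{\cJ}))\big).
\]
\end{lemma}

\begin{proof}
Fix constants $\eta_1,\eta_2\in[0,\eta_0]$ and put $\bar Q=(Q(\eta_1)+Q(\eta_2))/2$. Let $\cZ_1$ be the set of values of $Z_{\cI}$ that have probability at least $q^{-\eta_1}$. Define $\cZ_2$ likewise from $Z_{\cJ}$ and $\eta_2$. Then $|\cZ_1|\leq q^{\eta_1}$ and $|\cZ_2|\leq q^{\eta_2}$.

For a value $w$ of $W$ and $(u,v,g)\in\cZ_1\times\cZ_2\times G$, define
\[
f_w(u,v,g)=\sqrt{\Pr(Z_{\cI}=u\mid w)\Pr(Z_{\cJ}=v\mid w)}\ \Pr(AB=g\mid w,u,v).
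\]
Here and below, terms that condition on an event of probability zero are taken to be zero. Define $f'_{w'}$ in the same way from $W'$. We claim that, for all $w$ and $w'$,
\begin{align}
\sum_{u,v,g}f_w(u,v,g)f'_{w'}(u,v,g)=O\big(q^{\bar Q-n^2}\big).\label{Overlap}
\end{align}

Fix $\pi$ and set
\begin{align*}
S_v&=\sqrt{\Pr(v\mid w)}\ \E[\pi(A)\mid w,v],&T_u&=\sqrt{\Pr(u\mid w)}\ \E[\pi(B)\mid w,u],\\
S'_u&=\sqrt{\Pr(u\mid w')}\ \E[\pi(A)\mid w',u],&T'_v&=\sqrt{\Pr(v\mid w')}\ \E[\pi(B)\mid w',v].
\end{align*}
By $(\ast)$, the Fourier transforms of $f_w(u,v,\cdot)$ and $f'_{w'}(u,v,\cdot)$ at $\pi$ are $S_vT_u$ and $S'_uT'_v$.

Let $\mathbf S$ be the matrix with $d_\pi^2$ rows whose columns are the vectorized matrices $S_v$, $v\in\cZ_2$. Define $\mathbf T,\mathbf S',\mathbf T'$ similarly. For any $d_\pi\times d_\pi$ matrix $K$ with $\|K\|=1$, Jensen's inequality and Schur orthogonality give
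\[
\sum_u|\tr K^*S'_u|^2\leq\E\big[\,|\tr K^*\pi(A)|^2\mid w'\big]=\frac1{d_\pi},
\]
because $A$ is uniform given $W'$. Thus $\mathbf S'$ has operator norm at most $d_\pi^{-1/2}$, and so does $\mathbf T'$. Hence
\begin{align*}
\Big|\sum_{u,v}\tr\big(S_vT_u(S'_uT'_v)^*\big)\Big|
&=\Big|\sum_{i,j,k,l}\Big(\sum_v(S_v)_{ij}\overline{(T'_v)_{lk}}\Big)\Big(\sum_u(T_u)_{jk}\overline{(S'_u)_{il}}\Big)\Big|\\
&\leq\|\mathbf S(\mathbf T')^*\|\,\|\mathbf T(\mathbf S')^*\|\leq\frac{\|\mathbf S\|\,\|\mathbf T\|}{d_\pi}.
\end{align*}
By (\ref{Planch}), the left side of (\ref{Overlap}) is at most $|G|^{-1}\sum_\pi\|\mathbf S\|\,\|\mathbf T\|$. Lemma \ref{Weight}, applied given $W=w$, shows that $\sum_\pi\|\mathbf S\|^2=O(q^{Q(\eta_2)})$ and $\sum_\pi\|\mathbf T\|^2=O(q^{Q(\eta_1)})$. The Cauchy--Schwarz inequality now proves (\ref{Overlap}).

Let $Y=(Z_{\cI},Z_{\cJ},AB)$ and $\mathcal E=\{h(Z_{\cI})\leq\eta_1,\ h(Z_{\cJ})\leq\eta_2\}$. Since $Z_{\cI}$ and $Z_{\cJ}$ are independent given $W$, for $y=(u,v,g)$ we have
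\[
\sum_w\Pr(w)f_w(y)=\Pr(y)\,\E[q^L\mid Y=y].
\]
The same holds for $W'$ and $L'$. Averaging (\ref{Overlap}) with weights $\Pr(w)\Pr(w')$ gives
\[
\E\Big[1_{\mathcal E}\ q^{-h(Y)}\ \E[q^L\mid Y]\ \E[q^{L'}\mid Y]\Big]=O\big(q^{\bar Q-n^2}\big).
\]
By (\ref{Markov}), on $\mathcal E$ we obtain
\[
h(Y)\gtrsim n^2-\bar Q+\log\E[q^L\mid Y]+\log\E[q^{L'}\mid Y]\gtrsim n^2-\bar Q+L+L'.
\]
The second step is (\ref{Markov}) again, since $q^L/\E[q^L\mid Y]$ has mean $1$, and likewise for $L'$.

Finally, let $(\eta_1,\eta_2)$ range over a finite grid in $[0,\eta_0]^2$ that includes the endpoints. On each outcome, use the grid point obtained by rounding $(h(Z_{\cI}),h(Z_{\cJ}))$ up. Since $Q$ is Lipschitz on $[0,\eta_0]$ and the mesh can be arbitrarily small, the lemma follows.
\end{proof}

\subsection{Converse}

We first bound $L$ and $L'$ from below on average. Fix $\cI$ and let $Y=(\tA_{\cI},B,\tB)$. Then
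\begin{align*}
\avg_{\cJ}h(Z_{\cJ}\mid\tA_{\cI},\tB_{\cJ})
&\overset{(i)}{\gtrsim}\avg_{\cJ}h(Z_{\cJ}\mid Y)
\overset{(ii)}{\gtrsim}\tau\,h(Z_{\cI^c}\mid Y)
\overset{(iii)}{\geq}\tau\,h(AB\mid Y)
\overset{(iv)}{=}\tau\log|G|.
\end{align*}
Here $(i)$ is (\ref{Cond}) and $(ii)$ is (\ref{HanIneq}). Step $(iii)$ uses (\ref{Dec}) and the fact that $Y$ determines $Z_{\cI}$. Step $(iv)$ holds because $A$ is uniform on $G$ given $Y$.

Exchanging the roles of $A$ and $B$, or of $\cI$ and $\cJ$, gives the same bound for the other three terms in $L$ and $L'$. Averaging over ordered pairs $(\cI,\cJ)$, we get
\begin{align}
\avg_{\cI,\cJ}(L+L')\gtrsim2\tau n^2.\label{AvgL}
\end{align}

Both right-hand sides in Theorem \ref{Thm2} are below $1+2\tau$. It therefore suffices to bound $\Lambda$ from below on the event $\Lambda\leq(1+2\tau)n^2$, and all remaining relations are on this event. By (\ref{OneSided}) and (\ref{Cond}),
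\begin{align}
\max_{\cI}h(Z_{\cI})\lesssim2\tau n^2,\qquad\avg_{\cI}h(Z_{\cI})\lesssim\rho\Lambda.\label{Loads}
\end{align}
We have $2\tau<3$ when $N\geq2\ell$, and $2\tau\leq2/11<3/16$ when $N\geq12\ell$. So, outside an event of probability $o(1)$, Lemma \ref{Key} applies to all pairs with $Q=Q_1$, and also with $Q=Q_2$ if $N\geq12\ell$. Since $\Lambda\gtrsim h(Z)\geq h(Z_{\cI},Z_{\cJ},AB)$, averaging the lemma and using (\ref{AvgL}) gives
\begin{align}
\Lambda\gtrsim(1+2\tau)n^2-\avg_{\cI}Q\big(h(Z_{\cI})\big).\label{Final}
\end{align}

With $Q=Q_1$, relations (\ref{Loads}) and (\ref{Final}) give $(1+\rho/2)\Lambda\gtrsim(1+2\tau)n^2-n/2$.

With $Q=Q_2$, we use (\ref{Loads}), $\rho=\tau/(1+\tau)$ and $\tau\leq1/11$ to get
\[
\avg_{\cI}h(Z_{\cI})^2\lesssim2\tau n^2\cdot\rho(1+2\tau)n^2\leq\frac{13}6\tau^2n^4.
\]
As $4\cdot13/6<9$, relation (\ref{Final}) gives $\Lambda\gtrsim(1+2\tau-9\tau^2)n^2-2$.

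The download is $\E\Lambda$ and $H(AB)=n^2+o(1)$. These two bounds therefore yield (\ref{BoundB}) and (\ref{BoundA}), and Theorem \ref{Thm2} is proved.\hfill$\square$

\section{Conclusions}\label{Sec:Conc}

We gave converses for the fully secure problem of Chang and Tandon, for a single product of independently encoded uniform matrices over large fields. Under condition (\ref{Threshold}), the capacity is now known exactly. For square matrices of any size and $N>2\ell$, it is known up to $O(\ell^2/N^2)$. When the matrices are large and $\ell/N$ is small, protecting the second matrix thus doubles the loss in rate to first order, even for nonlinear schemes.

Three questions remain. $(a)$ Does (\ref{SquareCap}) hold for $N\geq c\ell$ with $c$ independent of $n$? It cannot hold for all $N>2\ell$, because retrieving both matrices costs $2n^2N/(N-\ell)$, which is less than $D_0$ when $n\geq2$ and $N/\ell$ is close to $2$. $(b)$ What is the capacity for batches of products? $(c)$ Can the capacity in Theorem \ref{Thm1} be attained with small upload and efficient encoders?

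\end{document}
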